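# A short proof of global convergence for the Yuan–Hu conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Hu proved that their three-term conjugate gradient algorithm, with the Yuan–Wei–Lu line search, drives the gradient to zero. We give a self-contained proof for every objective that is bounded below and has a Lipschitz continuous gradient. It consists of (i) one inequality for the search direction, obtained from the Pythagorean theorem, and (ii) one chain of four inequalities. It needs no lower bound on the step length, no infinite series and no argument by contradiction. The ingredients are classical, and the simplification lies in how they are combined. The inequality in (i) also gives a direct proof of the companion theorem for monotone Lipschitz equations that have a solution.

**MSC:** 90C26; 65K05

**Keywords:** Three-term conjugate gradient method; Wolfe conditions; Global convergence

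## 1 Introduction

Conjugate gradient methods store only a few vectors, and since the work of Fletcher and Reeves [1] they have been a standard tool for large instances of the model

$$\min\{f(x)\mid x\in\mathbb R^n\}. \tag{1.1}$$

They generate points

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

from search directions $d_k$ and step lengths $\alpha_k>0$. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$, and let

$$p_k=-g_k^Td_k$$

be the initial rate of descent along $d_k$. Yuan, Wei and Lu [2] modified the conditions of Wolfe [3] to

$$f(x_k+\alpha_kd_k)\le f_k-\iota\alpha_kp_k+\alpha_k\min\bigl[\iota_1p_k,\ \iota\alpha_k\|d_k\|^2/2\bigr] \tag{1.3}$$

and

$$g(x_k+\alpha_kd_k)^Td_k\ge-\tau p_k+\min\bigl[\iota_1p_k,\ \iota\alpha_k\|d_k\|^2\bigr], \tag{1.4}$$

where $0<\iota_1<\iota<1/2$ and $\iota<\tau<1$. Zhang, Zhou and Li [4] secured descent by adding to $-g_k$ a correction orthogonal to $g_k$, and Narushima, Yabe and Ford [5] developed a general family of such directions. Yuan and Hu [6] combined a bounded correction of this kind with (1.3)–(1.4). Their main result, [6, Theorem 3.1], is that $\|g_k\|\to0$ when $f\in C^2$ is bounded below and has a Lipschitz gradient and a bounded initial level set.

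We know three routes to this result. The original proof sums the decreases of $f$ to obtain $\alpha_k\|g_k\|^2\to0$, and then bounds $\alpha_k$ from below. The usual proof for methods of this type passes through Zoutendijk's condition $\sum p_k^2/\|d_k\|^2<\infty$ (see [7] and [8, Theorem 3.2]); a recent instance is [9, Theorem 3.2]. The third proof argues by contradiction from uniform continuity of the gradient (see [10, Sect. 2.5] and [11, Theorem 4.10]).

Our proof uses the same line search estimates as Wolfe and Zoutendijk, but it never solves them for $\alpha_k$. Once $\|d_k\|^2$ is bounded by a multiple of $p_k$, the right side of each estimate is a constant multiple of the left side of the next. Bounds of that form are familiar from quasi-Newton theory and appear, for example, in the proof of [11, Theorem 4.10]. The resulting argument has the following features:

- One inequality replaces the sufficient descent and trust region properties. It holds at every iteration and for all admissible parameters.
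- The theorem follows from one chain of inequalities, and no result of [2] or [6] is assumed.
- The objective need only be bounded below with a Lipschitz gradient.
- The same direction inequality yields [6, Theorem 6.1], on solvable monotone Lipschitz equations, with a limit in place of a lower limit.

Section 2 recalls the algorithm, and Sect. 3 proves the main theorem. Section 4 compares the proof with earlier ones. Sections 5 and 6 treat nonlinear equations. All norms are Euclidean.

## 2 The modified conjugate gradient algorithm

Fix $\eta_1,\dots,\eta_5>0$. The directions of [6] are $d_0=-g_0$, $d_1=-g_1$ and, for $k\ge1$,

$$d_{k+1}=-\eta_1g_{k+1}+v_{k+1},\qquad v_{k+1}=\frac{1-\eta_1}{\delta_k}\Bigl[(d_k^Tg_{k+1})\,y_k^*-(g_{k+1}^Ty_k^*)\,d_k\Bigr]. \tag{2.1}$$

Here $y_k^*=g_{k+1}-(\|g_{k+1}\|^2/\|g_k\|^2)g_k$, $s_k=x_{k+1}-x_k$ and

$$\delta_k=\max\Bigl\{\min\bigl(\eta_5|s_k^Ty_k^*|,|d_k^Ty_k^*|\bigr),\ \eta_2\|y_k^*\|\|d_k\|,\ \eta_3\|g_k\|^2\Bigr\}+\eta_4\|d_k\|^2.$$

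We use only two facts about this denominator: it is positive when $g_k\ne0$, and it is at least $\eta_2\|y_k^*\|\|d_k\|$.

**Algorithm 2.1** (Yuan and Hu [6])

- Step 1: Take $x_0\in\mathbb R^n$ and a tolerance $\varepsilon\ge0$, and put $k=0$.
- Step 2: Terminate if $\|g_k\|\le\varepsilon$.
- Step 3: Form $d_k$ as above, and pick any $\alpha_k>0$ satisfying (1.3) and (1.4).
- Step 4: Define $x_{k+1}$ by (1.2), increase $k$ by one, and go to Step 2.

We admit $\varepsilon=0$ so that infinite runs can occur.

## 3 Important characteristics

This section contains the whole proof of the main theorem. Put

$$B=\frac{2|1-\eta_1|}{\eta_2},\qquad C=\frac{1+\eta_1^2+B^2}{\eta_1}\ge2.$$

**Lemma 3.1** *Every direction of Algorithm 2.1 satisfies*

$$\|g_k\|^2+\|d_k\|^2\le Cp_k. \tag{3.1}$$

*Proof* If $d_k=-g_k$, this follows from $C\ge2$. Otherwise $d_k=-\eta_1g_k+v_k$. Formula (2.1) gives $g_k^Tv_k=0$ and, by the Cauchy–Schwarz inequality, $\|v_k\|\le B\|g_k\|$. Hence $p_k=\eta_1\|g_k\|^2$ and

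$$\|g_k\|^2+\|d_k\|^2=(1+\eta_1^2)\|g_k\|^2+\|v_k\|^2\le Cp_k. \qquad\square$$

The following hypothesis is a part of Assumption 1 in [6].

**Assumption 1** The function $f$ is differentiable and bounded below, and there is $\zeta>0$ with $\|g(x)-g(y)\|\le\zeta\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Theorem 3.1** *Under Assumption 1, Algorithm 2.1 either terminates or generates a sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof* By (3.1), $p_k\ge0$, so both minima in (1.3) and (1.4) lie in $[0,\iota_1p_k]$. Applying in turn (1.4), the Lipschitz condition, (3.1) and (1.3), we get

$$(1-\tau)p_k\ \le\ (g_{k+1}-g_k)^Td_k\ \le\ \zeta\alpha_k\|d_k\|^2\ \le\ \zeta C\alpha_kp_k\ \le\ \frac{\zeta C}{\iota-\iota_1}\,(f_k-f_{k+1}). \tag{3.2}$$

Thus $f_k$ is nonincreasing. It is bounded below, so $f_k-f_{k+1}\to0$. By (3.1) and (3.2), $\|g_k\|^2\le Cp_k\to0$. $\square$

The theorem is now proved. For completeness we also show that Step 3 can always be carried out, a fact that [6] takes from [2]. We adapt the classical auxiliary function for the Wolfe conditions (see [12]).

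**Lemma 3.2** *Under Assumption 1, if $g_k\ne0$, then some $\alpha_k>0$ satisfies (1.3) and (1.4).*

*Proof* By (3.1), $p_k>0$. For $t\ge0$ put

$$m(t)=\min\bigl[\iota_1p_k,\ \iota t\|d_k\|^2\bigr],\qquad \psi(t)=f(x_k+td_k)+\iota p_kt-\int_0^tm(u)\,du.$$

The integral is at most $t\min[\iota_1p_k,\ \iota t\|d_k\|^2/2]$. In particular, $\psi(t)\ge\inf f+(\iota-\iota_1)p_kt\to\infty$ as $t\to\infty$. Since $\psi'(0)=-(1-\iota)p_k<0$, the function $\psi$ attains its minimum at some $\alpha_k>0$. The inequality $\psi(\alpha_k)\le\psi(0)$ and the bound on the integral give (1.3). The equation $\psi'(\alpha_k)=0$ reads

$$g(x_k+\alpha_kd_k)^Td_k=-\iota p_k+m(\alpha_k),$$

which gives (1.4) because $\iota<\tau$. $\square$

## 4 Results and discussion

### 4.1 Comparison with earlier proofs

Each known proof begins with estimates for the direction. Table 1 lists what it then establishes on the way to the conclusion.

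**Table 1** Intermediate steps

| Proof | Steps after the direction estimates |
|---|---|
| Yuan and Hu [6] | Decrease in terms of $\alpha_k\Vert g_k\Vert^2$; convergence of the corresponding series; lower bound for $\alpha_k$ by a quotient; uniform lower bound for $\alpha_k$ |
| Zoutendijk's condition [7–9] | Lower bound for $\alpha_k$ by a quotient; decrease in terms of $p_k^2/\Vert d_k\Vert^2$; convergence of the corresponding series; comparison with $\sum\Vert g_k\Vert^2$ |
| Uniform continuity [10, 11] | A subsequence with $\Vert g_k\Vert$ bounded away from zero; $s_k\to0$ on it; $g_{k+1}-g_k\to0$ on it; contradiction with the curvature condition |
| Section 3 | The chain (3.2); $f_k-f_{k+1}\to0$ |

The earlier proofs are already short, so the saving is modest, and we claim no new convergence mechanism. The third route keeps the advantage of requiring less smoothness.

The shorter proof still gives the usual complexity estimate. By (3.1) and (3.2), each step lowers $f$ by at least $(1-\tau)(\iota-\iota_1)\|g_k\|^2/(\zeta C^2)$. Under Assumption 1 with $\varepsilon>0$, the number of steps is therefore at most

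$$\frac{\zeta C^2\,(f_0-\inf f)}{(1-\tau)(\iota-\iota_1)\,\varepsilon^2}.$$

Inequality (3.1) also avoids two small slips in [6, Lemma 3.1]. The identity $p_k=\eta_1\|g_k\|^2$ stated there fails at $k=0$ unless $\eta_1=1$. The bound $\|d_k\|\le(\eta_1+2(1-\eta_1)/\eta_2)\|g_k\|$ fails for the admissible values $\eta_1>1$, because the directions (2.1) satisfy $\|d_k\|\ge\eta_1\|g_k\|$.

### 4.2 Test examples

For a general iteration (1.2), the proof of Theorem 3.1 uses a lower bound on $f$ and four further facts, one for each link of (3.2):

- (a) $(1-\tau)p_k\le(g_{k+1}-g_k)^Td_k$;
- (b) the Lipschitz condition;
- (c) inequality (3.1);
- (d) $(\iota-\iota_1)\alpha_kp_k\le f_k-f_{k+1}$.

None of these can simply be deleted. In each row of Table 2, $f\ge0$ and the other three facts hold, yet $\|g_k\|\ge1$ for all $k$.

**Table 2** Examples with one fact omitted

| Omitted | $f$ | $x_k$ | $d_k$ | $\alpha_k$ |
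|---|---|---|---|---|
| (a) | $x^2/2$ | $1+2^{-k}$ | $-g_k$ | $1/(2^{k+1}+2)$ |
| (b) | $\lvert x\rvert$, smooth near each $x_k$ | $(-1/3)^k$ | $-g_k$ | $4/3^{k+1}$ |
| (c) | $\Vert x\Vert^2/2$ on $\mathbb R^2$ | $(1,\tau^k)$ | $(0,-\tau^k)$ | $1-\tau$ |
| (d) | $x^2/2$ | $(-1)^k$ | $-g_k$ | $2$ |

In the first three rows, $f_k-f_{k+1}\ge\alpha_kp_k/2$, which gives (d). In the last three rows, $(g_{k+1}-g_k)^Td_k$ equals $2p_k$, $(1-\tau)p_k$ and $2p_k$, respectively, which gives (a). Fact (b) holds for the quadratics, and (c) holds whenever $d_k=-g_k$.

## 5 Nonlinear equations

The second problem in [6] is

$$h(x)=0, \tag{5.1}$$

where $h:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(h(x)-h(y))^T(x-y)\ge0$ for all $x,y$. Write $h_k=h(x_k)$. The directions are $d_1=-h_1$ and (2.1) with $h$ in place of $g$.

Given $s,\sigma>0$ and $\rho\in(0,1)$, the step $\alpha_k$ is the first number $t$ in the list $s,s\rho,s\rho^2,\dots$ that passes the test of Li and Li [13]:

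$$-h(x_k+td_k)^Td_k\ge\sigma t\,\|h(x_k+td_k)\|\,\|d_k\|^2. \tag{5.2}$$

With $w_k=x_k+\alpha_kd_k$, the next point is the hyperplane projection of Solodov and Svaiter [14]:

$$x_{k+1}=x_k-\lambda_ku_k,\qquad u_k=\frac{h(w_k)}{\|h(w_k)\|},\qquad\lambda_k=u_k^T(x_k-w_k). \tag{5.3}$$

**Algorithm 5.1** (Yuan and Hu [6])

- Step 1: Take $x_1\in\mathbb R^n$ and $\varepsilon\ge0$, and put $k=1$.
- Step 2: Terminate at $x_k$ if $\|h_k\|\le\varepsilon$. Otherwise form $d_k$, $\alpha_k$ and $w_k$.
- Step 3: Terminate at $w_k$ if $\|h(w_k)\|\le\varepsilon$.
- Step 4: Define $x_{k+1}$ by (5.3), increase $k$ by one, and go to Step 2.

## 6 The global convergence of Algorithm 5.1

The analysis follows the standard pattern of [13, 14], and more general convergence theorems are known (see [15, Sect. 2]). We include it to show that (3.1) suffices here too, without the accumulation points used in [6].

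**Assumption 2** The map $h$ is monotone, is Lipschitz continuous with constant $L>0$, and has a zero $x^*$.

The proof of Lemma 3.1 is purely algebraic, so it applies to $h$ and gives

$$\|h_k\|^2+\|d_k\|^2\le-Ch_k^Td_k,\qquad\text{and hence}\qquad\|h_k\|\le C\|d_k\|. \tag{6.1}$$

**Lemma 6.1** *Under Assumption 2, there is $c>0$, independent of $k$, such that whenever $h_k\ne0$ the backtracking ends and*

$$\alpha_k\ge\frac{c}{1+\|d_k\|}.$$

*Proof* By (6.1), $d_k\ne0$. Let $t\in(0,s]$ fail (5.2), and put $w=x_k+td_k$. Then

$$\frac{\|d_k\|^2}{C}\le(h(w)-h_k)^Td_k-h(w)^Td_k<t\bigl(L+\sigma\|h(w)\|\bigr)\|d_k\|^2.$$

Moreover, $\|h(w)\|\le\|h_k\|+Ls\|d_k\|\le(C+Ls)\|d_k\|$. With $K=C\max\{L,\sigma(C+Ls)\}$, every rejected trial therefore satisfies

$$t>\frac1{K(1+\|d_k\|)}.$$

So the backtracking ends. Either $\alpha_k=s$ or $\alpha_k/\rho$ was rejected, and we may take $c=\min\{s,\rho/K\}$. $\square$

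**Theorem 6.1** *Under Assumption 2, Algorithm 5.1 either terminates or generates a sequence with*

$$\lim_{k\to\infty}\|h_k\|=0.$$

*Proof* The test (5.2) gives $\lambda_k\ge\sigma\alpha_k^2\|d_k\|^2>0$. Monotonicity gives $u_k^T(w_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge\lambda_k$. By (5.3) and Lemma 6.1,

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2=2\lambda_ku_k^T(x_k-x^*)-\lambda_k^2\ \ge\ \lambda_k^2\ \ge\ \sigma^2c^4\left(\frac{\|d_k\|}{1+\|d_k\|}\right)^4.$$

The sequence $\|x_k-x^*\|^2$ is thus nonincreasing and nonnegative, so the left side tends to zero. Hence $\|d_k\|\to0$, and $\|h_k\|\to0$ by (6.1). $\square$

## 7 Conclusion

Both convergence theorems of Yuan and Hu depend on the search direction only through inequality (3.1).

- (i) For an objective that is bounded below and has a Lipschitz gradient, the main theorem follows from (3.1) and the single chain (3.2).
- (ii) For a solvable monotone Lipschitz equation, the same inequality and the Solodov–Svaiter projection estimate show that the residuals tend to zero.
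- (iii) The proofs apply unchanged to any other direction rule that satisfies (3.1) with a fixed constant.
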